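# Lower bounds for lot sizing with a fixed number of all-units discount thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-item lot sizing over $n$ periods, with all-units discounts and variable inventory bounds, is solvable in $O_m(n^{m+2})$ operations when the thresholds come from a fixed set of $m$ values. We prove lower bounds on this exponent for every fixed $m\ge3$. Unconditionally, a $(\min,+)$ dynamic program whose sequence of operations does not depend on the prices needs exponent $m+1$. This is tight when storage is at most twice the largest threshold, as it is in our instances. For arbitrary algorithms, an exponent below $m$ would give an exponential improvement over exhaustive search for the satisfiability of branching programs. An exponent below $m-1$ would have the same consequence even with a constant price schedule, a constant holding cost and unlimited storage. That special case is also W[1]-hard in $m$. Finally, the general problem is NP-hard with one period-dependent threshold per period. The cases $m=1$ and $m=2$ are not covered.

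## 1. Introduction

Under an all-units discount, an order that reaches a threshold pays the lower price on every unit. A buyer may therefore order ahead of need, and the stock carried forward records which thresholds were used earlier. Exact algorithms keep track of this record. With $m$ threshold values, the algorithm of Papadopoulos (2026a) stores $O_m(n^{m+1})$ cumulative-purchase levels and takes $O_m(n^{m+2})$ operations. We ask how much of this exponent is unavoidable.

We use the model of that paper, which has continuous orders and no setup costs, backlogging, disposal or order limits. Two features obstruct a lower bound. Any order can be enlarged at its average unit price, so a reduction cannot simply list the permitted order sizes. Moreover, the reduction has only $m$ distinct thresholds to work with.

Our main tool shows that $m$ thresholds can nevertheless simulate a program with one integer register and $m$ independent increments. The finite control of the program does not use up an increment. Data can then be stored in three places: the numbers of orders of each size, the size of one initial free order, and the time at which a choice is made. These supply the factors $n^{m-1}$, $n$ and $n$ of the strongest bound.

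### 1.1. Related literature and positioning

Federgruen and Lee (1990) studied dynamic lot sizing with quantity discounts. Li et al. (2012) treated all-units discounts with resales. They proved NP-hardness for arbitrarily many breakpoints and gave an $O(n^{m+3})$ algorithm for fixed $m$. Algorithms for more general cost functions with $m$ common breakpoints are due to Koca et al. (2014), Ou (2017) and Papadopoulos (2026b). Mehiri et al. (2026) obtain related polynomial bounds from additive grids. One threshold with unlimited storage takes $O(n\log n)$ time (Papadopoulos, 2026c). NP-hardness results, including those of Florian et al. (1980) for varying capacities, do not bound the exponent for fixed $m$. We know of no published superlinear bound of that kind for the present model.

Several standard sources of conditional bounds have recently failed. Alman and Vassilevska Williams (2026) refuted the weighted clique hypotheses, and subexponential algorithms for $k$-SAT have been announced (see MIT Hardness Group et al., 2026). We therefore give an unconditional bound for dynamic programs. Our conditional exponent bounds start from branching-program satisfiability, following Abboud et al. (2016).

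Some ingredients are borrowed. Forcing equality through sums of squares goes back to Behrend (1946), and appears in reductions by Abboud et al. (2014, 2019). Fearnley and Jurdziński (2015) store data in the digits of one bounded counter. Lower bounds for $(\min,+)$ programs descend from Schnorr (1976) and Jerrum and Snir (1982); see Jukna (2015). Pairwise adjacent solutions are used as a complexity measure by Bondarenko and Maksimenko (2008), and Padberg (1989) established such adjacency for Boolean quadratic optimization.

### 1.2. Results and organization

Table 1 lists the exponent bounds. Throughout, $Q_{\max}$ is the largest threshold and $B_t$ is the inventory bound in period $t$.

*Table 1. Lower bounds for fixed $m\ge3$. Hypothesis BP is stated in Section 2.3.*

| Instances | Methods | Exponent at least | Assumption |
|---|---|---|---|
| $B_t\le2Q_{\max}$, no holding costs | $(\min,+)$ programs | $m+1$ (attained) | none |
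| $B_t\le2Q_{\max}$, no holding costs | all algorithms | $m$ | BP |
| Constant costs, unlimited storage | all algorithms | $m-1$ | BP |

Section 2 fixes the models. Section 3 proves the simulation theorem and NP-hardness for period-dependent thresholds, a case left unclassified by Papadopoulos (2026a). Sections 4, 5 and 6 prove the three rows of the table. Section 7 discusses what remains open.

## 2. Model and preliminary reductions

### 2.1. Inventory and procurement

Period $t$ has demand $d_t\ge0$, closing-inventory bound $B_t\ge0$ and holding cost $h_t\ge0$. Let $D_t$ and $Y_t$ be cumulative demand and cumulative purchases. We call $Y_t$ the *level*. A plan is feasible if

$$Y_0=0,\qquad Y_{t-1}\le Y_t,\qquad D_t\le Y_t\le D_t+B_t,\qquad Y_n=D_n .$$

Each period offers a regular unit price and a price for each of its thresholds. Prices are nonnegative and do not increase with the threshold. An order pays, on all units, the price of the largest threshold that it reaches, or the regular price if it reaches none. All thresholds belong to one set of at most $m$ values. We write OPT for the least total purchasing and holding cost. Demands, bounds and thresholds form the *flow data*.

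We use two results of Papadopoulos (2026a, Theorem 4.1 and Corollary 5.1).

- **(F1)** The flow data determine, in linear time, at most $2n+1$ *anchors*. For any prices, some optimal plan has all levels of the form $a\pm\sum_r k_rQ_r$, where $a$ is an anchor, the $Q_r$ are the thresholds, and $k_r\in\{0,\dots,n\}$.
- **(F2)** If the flow data are integers, some optimal plan has integer orders.

### 2.2. Order windows

It is convenient to specify demands and bounds through a *window* $[L_t,U_t]$ for each period. Suppose that $n\ge2$, that $L_1=0$, that both sequences are nondecreasing, and that $L_{t+1}\le U_t$. Put $L_{n+1}=U_n$, $D_t=L_{t+1}$ and $B_t=U_t-L_{t+1}$.

**Lemma 2.1 (Windows).** *In a feasible plan, $L_t\le Y_{t-1}\le Y_t\le U_t$ for all $t$. Conversely, consider orders in increasing periods that raise the level from $0$ to $U_n$. If each order starts and ends within its period's window, the plan is feasible.*

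*Proof.* The first statement restates the constraints. For the second, a level reached by an order in period $s$ is at most $U_s$, and hence at most every later $U_t$. If the next order is in period $s'$, the level is at least $L_{s'}$, and hence at least $D_t$ for all $t<s'$. The initial level $0$ and the final level $U_n$ are covered by the same inequalities. ∎

### 2.3. Computational models

A *$(\min,+)$ program* for given flow data and holding costs is a fixed sequence of binary minimum and addition operations. Its inputs are arbitrary affine functions of the prices, and it must output OPT for all admissible prices. Its design may depend on the flow data in any way. The value computation of Papadopoulos (2026a) is such a program, including its terms with negative price coefficients.

An algorithm has *exponent $e$* if it computes OPT for rational data in $n^e\mathcal L^{O(1)}$ bit operations. Here $\mathcal L$ is the larger of $\log n$ and the length of the longest input number.

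A *branching program* is an acyclic digraph with a start node and an accepting sink. Every node except that sink is labelled by a variable, and each arc is labelled by a value of its tail's variable. An assignment is accepted if it agrees with some path from the start to the accepting sink.

**Hypothesis BP.** *There are no $\eta,\delta>0$ for which satisfiability of branching programs with $N$ Boolean variables and at most $2^{\delta N}$ nodes can be decided in $O(2^{(1-\eta)N})$ time.*

This is a weak form of the assumption of Abboud et al. (2016), and we know of no refutation. Its failure would improve exhaustive search for all De Morgan formulas of polynomial size.

The following observation provides the benchmark for our instances.

**Proposition 2.2 (Bounded storage).** *If $B_t\le2Q_{\max}$ for all $t$, there is a $(\min,+)$ program with $O_m(n^{m+1})$ operations. It can be constructed in $O_m(n^{m+1}\log n)$ arithmetic operations.*

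*Proof.* In (F1), fix the anchor, the sign, and all coefficients except that of $Q_{\max}$. At most three of the resulting levels lie in $[D_t,D_t+B_t]$. Each period therefore needs only $O_m(n^m)$ levels. Sort them and apply the recurrence of Papadopoulos (2026a), which makes one prefix-minimum scan per price tier. ∎

## 3. Simulating a register with $m$ thresholds

### 3.1. Register programs

Fix positive integer *generators* $\alpha_1,\dots,\alpha_m$, of which $\alpha_1$ is the largest. Fix a *range* $R=\lambda\alpha_1$, where $\lambda$ is a positive integer.

A *register program* is a layered digraph without parallel arcs. Its first and last layers each have one vertex. Arcs join consecutive layers, with at least one arc between any two consecutive layers. Each arc has an *increment* in $\{0,\pm\alpha_1,\dots,\pm\alpha_m\}$. Each vertex has a real *weight* and a *guard*, which is a nonempty integer interval within $[-R,R]$. The *length* is the number of layers, and the *width* is the largest layer size.

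A *run* is a path through all layers together with an initial integer register value. Each arc adds its increment to the register, and the register must lie in the guard of each visited vertex. The initial value is otherwise free. The *value* of the program is the least total weight of a run.

Let $m\ge3$, and consider a program of width $w$. Put

$$\gamma=4R,\quad \rho=4w^2\gamma,\quad H=100\rho/\alpha_1,\quad F=H\alpha_1+\alpha_{m-1},\quad Q=4F+\alpha_m .$$

Thus $H=1600\lambda w^2$ and $\alpha_1\le\rho\le F/100$. The thresholds will be

$$Q,\qquad Q+F,\qquad Q+\alpha_1,\ \dots,\ Q+\alpha_{m-2}. \tag{1}$$

### 3.2. Encoding the current vertex

Number the vertices of each layer from zero. Vertex number $j$ receives the code $\chi=j$ in an even layer and $\chi=3w^2+wj$ in an odd layer. A vertex $v$ with register value $y$ is represented by the *offset* $\gamma\chi(v)+y\in[-\rho,\rho]$. An arc $e=(u,v)$ with increment $a_e$ has *shift*

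$$\sigma_e=\gamma\bigl(\chi(v)-\chi(u)\bigr)+a_e .$$

**Lemma 3.1 (Decoding).** *Let $u,v$ lie in consecutive layers, let $\mathcal E$ be a set of arcs between these layers, and let $|y|,|y'|\le R$. If*

$$\gamma\chi(u)+y+\sum_{e\in\mathcal E}\sigma_e=\gamma\chi(v)+y',$$

*then $\mathcal E$ consists of the single arc $e=(u,v)$, and $y'=y+a_e$.*

*Proof.* The required change of offset and all shifts between these layers have the same sign. Their absolute values lie strictly between $2w^2\gamma$ and $4w^2\gamma$. Hence $\mathcal E$ contains exactly one arc $e=(u',v')$. Since $|y+a_e-y'|\le3R<\gamma$, we get $\chi(v')-\chi(u')=\chi(v)-\chi(u)$ and $y'=y+a_e$. A code difference has the form $\pm(3w^2+wj-i)$ with $0\le i,j<w$, so it determines both vertices. ∎

### 3.3. Two-route switches

We realize a shift as the difference between two sequences of orders. The sequences must stay apart until they end, so that enlarging an order cannot lead from one to the other.

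**Lemma 3.2 (Switches).** *For each arc $e$, there are two sequences of thresholds from (1), each with $O(H)$ terms, whose totals differ by $\sigma_e$. Their proper partial sums alternate between the two sequences when sorted. These partial sums are more than $4\rho$ from each other, from zero, and from both totals.*

*Proof.* Since $\gamma$ is a multiple of $\alpha_1$, we can write $\sigma=\sigma_e=\sum_r c_r\alpha_r$ with integers satisfying $|c_1|\alpha_1\le\rho$ and $\sum_{r\ge2}|c_r|\le1$. Also $|\sigma|\le\rho$. Negating $\sigma$ only exchanges the two sequences, so assume $c_m\le0$. Put $c'_1=c_1-Hc_{m-1}$, and $c'_r=c_r$ for $2\le r\le m-2$. Then

$$\sum_{r\le m-2}c'_r\alpha_r=\sigma-c_{m-1}F-c_m\alpha_m,\qquad \sum_{r\le m-2}|c'_r|\alpha_r\le1.02F .$$

Build an upper and a lower sequence simultaneously. The *gap* is the upper partial sum minus the lower one. By appending $Q$ to one sequence and a suitable threshold to the other, we can change the gap by $\pm F$ or by $\pm\alpha_r$ with $r\le m-2$.

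First raise the gap by $F$ twice. Then, for each $r\le m-2$, make $|c'_r|$ changes of size $\alpha_r$ with the sign of $c'_r$. The gap is now $(2-c_{m-1})F+\sigma-c_m\alpha_m$.

- If $c_m=0$, lower the gap by $F$ exactly $2-c_{m-1}$ times. The totals differ by $\sigma$.
- If $c_m=-1$, then $c_{m-1}=0$. Raise the gap by $F$ twice, making it $Q+\sigma$. Then append $Q$ to the lower sequence alone. The totals again differ by $\sigma$.

Let $u_j$ and $l_j$ be the upper and lower partial sums. Whenever $u_j$ is proper, $0.98F\le u_j-l_j\le3.02F$. Since $l_{j+1}-l_j\ge4F$, we also have $l_{j+1}-u_j\ge0.98F$. Finally, each proper partial sum is at least $Q$ and lies at least $Q-\rho$ below both totals. ∎

### 3.4. The lot-sizing instance

**Theorem 3.3 (Simulation).** *Let $m\ge3$. Take a register program with range $\lambda\alpha_1$, width $w$ and length $\ell$. Let $W\ge1$ bound the sum of its absolute weights. One can construct an instance and a number $C_0$ with the following properties.*

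1. *The instance has $\ell\le n=O(\lambda w^4\ell)$ periods, with an absolute implied constant. It has integer flow data, at most $m$ threshold values, one threshold per period, no holding costs, and $B_t\le2Q_{\max}$.*
2. *If the program has a run, OPT equals $C_0$ plus the value of the program. Otherwise $\mathrm{OPT}>C_0+W$.*
3. *For fixed $W$, the flow data and $C_0$ do not depend on the weights, and the prices are affine in the weights.*

*Proof.* **Construction.** We place a sequence of levels, called *stations*, beginning with $\pi_0=\rho$. Every period except the first and last is a *link* from one station to a later one. There are two kinds of component. Each starts at the last station $\pi$ placed so far.

A *filter* for a layer adds the station $\pi+Q$. For each vertex $v$ of the layer, in order of codes, it has one link with threshold $Q$. If $v$ has guard $[g^-,g^+]$, the window of this link is

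$$[\pi+\gamma\chi(v)+g^-,\ \pi+Q+\gamma\chi(v)+g^+].$$

A *switch* for an arc $e$ uses the sequences of Lemma 3.2. Name them the *neutral* and the *active* route, so that the active total is the neutral total plus $\sigma_e$. Add a station at $\pi$ plus each proper partial sum, and an end station at $\pi$ plus the neutral total. Number the stations of the switch $0,\dots,p$ in increasing order, with $0$ at $\pi$. By alternation, the steps of the two routes are

$$(0,1),\ (0,2),\ (1,3),\ (2,4),\ \dots,\ (p-2,p),\ (p-1,p).$$

Make these steps links, in this order, each with its own term as threshold. A switch link from station $\pi'$ to station $\pi''$ has window $[\pi'-\rho,\pi''+\rho]$.

Place a filter for the first layer, then a switch for each arc leaving that layer, then a filter for the next layer, and so on. Let $\pi_*$ be the final station. Add a first period with window $[0,2\rho]$ and a last period with window $[\pi_*-\rho,\pi_*+\rho]$. Both have threshold $Q$ and zero prices.

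The tails of successive links are nondecreasing, as are their heads, and no tail exceeds the preceding head. The guards within a filter give disjoint, increasing offset intervals. The conditions of Section 2.2 follow. Every window has length at most $Q+F+3\rho\le2Q$, which bounds $B_t$. There are at most $w^2$ switches per layer, so statement 1 holds.

Consider a link $t$ from $\pi'$ to $\pi''$ with threshold $q_t$. Note that $q_t=\pi''-\pi'$, except on the last link of an active route, where $q_t=\pi''-\pi'+\sigma_e$. Let $w_t$ be the weight of its vertex if it is a filter link, and zero otherwise. Give it the discounted price

$$p_t=\frac{3W(\pi''-\pi')+w_t}{q_t},$$

so that $2W<p_t<4W$. Put $C_0=3W(\pi_*-\pi_0)$, and give every link the regular price $C_0+2W$. Statement 3 is immediate.

**From runs to plans.** Given a run, use the first period to reach $\pi_0$ plus the offset of its initial state. In each filter, use the link of the visited vertex. Use the active route in the switches of traversed arcs, and the neutral route in all others. Order exactly the threshold on each link used, and reach $U_n$ in the last period.

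The level minus the current station is always the offset of a state of the run. Lemma 2.1 therefore gives feasibility. The station differences telescope, so the cost is $C_0$ plus the weight of the run. This is at most $C_0+W$.

**From plans to runs.** Suppose that $\mathrm{OPT}\le C_0+W$, and take an integer optimal plan by (F2). No link is used at its regular price. Hence each positive order $x_t$ on a link satisfies $x_t\ge q_t$.

The window of a link from $\pi'$ to $\pi''$ lies in $[\pi'-\rho,\pi''+\rho]$, and $q_t\ge\pi''-\pi'-\rho$. Such an order therefore starts within $2\rho$ of $\pi'$ and ends within $2\rho$ of $\pi''$. Stations are more than $4\rho$ apart, so the links used form a path from $\pi_0$ to $\pi_*$. Summing over these links, the cost is

$$C_0+\sum w_t+\sum p_t(x_t-q_t).$$

The first sum is at least $-W$, and $p_t>2W$. By integrality, $x_t=q_t$ on every link used.

Thus the offset from the current station changes only on active routes, and then by exactly $\sigma_e$. A filter link for $v$ can be used only when the offset is $\gamma\chi(v)+y$ with $y$ in the guard of $v$. Applying Lemma 3.1 between consecutive filters yields a run of weight $\mathrm{OPT}-C_0$. ∎

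The construction is explicit and takes a bounded number of arithmetic operations per period.

### 3.5. Composing programs

Unless stated otherwise, guards are $[-R,R]$, and weights and increments are zero. We use the following operations.

- In a *series*, each program's exit is joined to the next one's entry. Lengths add.
- A *parallel choice* pads several programs to equal length and gives them a common entry and exit. Widths add, and the length is the largest length plus two.
- A *serial choice* places several programs in successive blocks of layers. A chain of waiting vertices leads from the common entry to each program. Each program leads to a chain of finished vertices ending at the common exit. The width is the largest width plus two, and the length is the total length plus two.

In either kind of choice, a path traverses exactly one alternative. A *test* is a single vertex with a specified guard and weight. A *scan* is a serial choice among tests.

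An *addition* of $a=\sum_r c_r\alpha_r$ is a path with $\sum_r|c_r|$ arcs. While terms of both signs remain, take a positive term exactly when the partial sum is nonpositive. All partial sums then have absolute value at most $\max(\alpha_1,|a|)$.

**Corollary 3.4 (Period-dependent thresholds).** *If the number of threshold values is unrestricted, the problem is NP-hard with one threshold per period and no holding costs.*

*Proof.* Take a Subset Sum instance with $m\ge3$ items and target $T\le m\alpha_1$, where $\alpha_1$ is the largest item. Use the items as generators, with $\lambda=m$. Test that the register is zero, choose for each item whether to add it, and test that the register is $T$. The program has width two and length $O(m)$. Apply Theorem 3.3. ∎

## 4. Exponent $m+1$ for $(\min,+)$ programs

### 4.1. Pairwise adjacent pieces

The following argument is in the tradition of Schnorr (1976), adapted to permit arbitrary affine inputs.

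**Lemma 4.1 (Adjacent pieces).** *Let $f=\min_{v\in X}\phi_v$ on an open set $O$. Here the $\phi_v$ are finitely many distinct affine functions, at least two, with no three collinear. Suppose that for each pair $v\ne v'$ there is a point of $O$ where exactly $\phi_v$ and $\phi_{v'}$ attain the minimum. Then a $(\min,+)$ program with affine inputs that computes $f$ on $O$ has at least $|X|/2$ minimum operations.*

*Proof.* Call the inputs and operations *gates*. Each gate computes a concave piecewise-affine function. Each $\phi_v$ is the unique minimizer on a nonempty open subset of $O$. Choose a point in that subset near which every gate is affine. Let $\phi_{g,v}$ be the affine function that agrees with gate $g$ there. Concavity gives $g\le\phi_{g,v}$ everywhere.

Define the gates *active for $v$* as follows. The output is active. Both arguments of an active addition are active. For an active minimum $g$, select one argument $h$ with $\phi_{h,v}=\phi_{g,v}$ and make it active. Every gate $g$ active for $v$ satisfies

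$$f\le g+\phi_v-\phi_{g,v}\quad\text{on }O. \tag{2}$$

This holds at the output. It passes to the selected argument of a minimum because $g\le h$. It passes to an argument $h$ of $g=h+h'$ because $h'\le\phi_{h',v}$.

Let $g$ be active for both $v$ and $v'$. Where $f=\phi_v=\phi_{v'}$, inequality (2) gives $\phi_{g,v}\le g\le\phi_{g,v'}$, and symmetrically. By hypothesis, this set contains a relatively open part of the hyperplane $\phi_v=\phi_{v'}$. Hence

$$\phi_{g,v}-\phi_{g,v'}=\kappa\,(\phi_v-\phi_{v'})$$

for some scalar $\kappa$. For three indices, non-collinearity forces the three scalars to be equal. Consequently, on the indices for which $g$ is active, the map $v\mapsto\phi_{g,v}$ is either constant or injective.

Call $g$ *separating* if this map is not constant. The output is separating, and no input is. A separating addition has a separating argument.

For each $v$, descend from the output through separating gates. At an addition, move to a separating argument. At a minimum, follow the argument selected for $v$. The descent stops at a separating minimum $g$ whose selected argument $h$ is not separating. If $v$ and $v'$ stop at the same pair $(g,h)$, then $\phi_{g,v}=\phi_{h,v}=\phi_{h,v'}=\phi_{g,v'}$, so $v=v'$. Each minimum has two arguments, which proves the bound. ∎

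Consider $k\ge2$ variables with values in $\{0,\dots,\Delta-1\}$, where $\Delta\ge2$. Define

$$f(\omega)=\min_{v}\sum_{i<j}\omega_{ij}(v_i,v_j), \tag{3}$$

with every table entry ranging over $(-2,2)$. The $\Delta^k$ linear functions in (3) have distinct $0$–$1$ coefficient vectors, so no three are collinear.

Given $v\ne v'$, set the entries used by $v$ or $v'$ to zero and all other entries to one. A third assignment differs from $v$ at some position and from $v'$ at some position. A pair containing these positions has entry one. Thus exactly $v$ and $v'$ attain the minimum, and Lemma 4.1 applies.

### 4.2. A register program for quadratic minimization

Fix $m\ge3$ and $K\ge2$. Implied constants in this subsection may depend on both.

**Proposition 4.2 (Quadratic minimization).** *For $k=(m+1)K$, function (3) is the value of a register program with $m$ generators, $\lambda=O(\Delta)$, width $O(\Delta^2)$ and length $O(\Delta^{K+1})$. Only its weights depend on $\omega$, and they do so affinely.*

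The register will hold only $mK$ variables. The remaining $K$ are obtained by overwriting one block. While it is being overwritten, the values not yet stored are known from the position in the program.

*Proof.* **Layout.** Divide the variables into three blocks $\mathbf a,\mathbf a',\mathbf a''$ of size $K$ and $(m-2)K$ *slow* variables, numbered from zero. Put

$$c=(m-2)K+2,\qquad b=4c\Delta,\qquad \zeta=b^{(m-2)K},$$

$$\theta_{K+2}=0,\qquad\theta_{K+1}=\zeta\Delta^K,\qquad\theta_i=b\theta_{i+1}+\theta_{i+2}\quad(1\le i\le K).$$

The $m$ generators are $\alpha_1=\theta_1$, $\theta_2$, and $b^0,b^K,\dots,b^{(m-3)K}$. Let $R=4\Delta\theta_1$.

For a block $\mathbf x$, write $[\mathbf x]=\sum_i x_i\theta_i$, and let $\langle\mathbf x\rangle<\Delta^K$ be the integer with base-$\Delta$ digits $\mathbf x$. Between additions, the register will have the form

$$y=[\mathbf x]+\zeta\langle\mathbf a\rangle+\sum_j\delta_jb^j,\qquad|\delta_j|<b/4. \tag{4}$$

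We call $\mathbf x$ the *current block*. The last sum has absolute value less than $\zeta/2$.

Everything in (4) after the first $i$ terms of $[\mathbf x]$ has absolute value at most $2\Delta\theta_{i+1}<\theta_i/2$. Two different prefixes of length $i$ give sums that differ by at least $\theta_i$. A single guard can therefore test whether the current block has a given prefix of length $i$.

The identity $\theta_{i+2}=\theta_i-b\theta_{i+1}$ expresses $\theta_i$ by at most $(b+1)^{i-1}$ signed copies of $\theta_1$ and $\theta_2$. Thus changing $x_i$ by a specified amount takes $O(\Delta^i)$ layers. Changing some $\delta_j$ takes $O(\Delta^K)$ layers. We have $|y|\le2\Delta\theta_1$ in (4), so these additions stay within $[-R,R]$.

To *pay* a pair of values means to add the corresponding table entry to a vertex weight.

**Slow variables.** Put $\Lambda=2k^2$. To *declare* value $v_0$ for slow variable $j$, add $-cv_0b^j$ to the register and $-\Lambda cv_0^2$ to the weight. To *read* value $v$, add $vb^j$ to the register and $\Lambda v^2$ to the weight. Each slow variable will be declared once and read exactly $c$ times, so $|\delta_j|<b/4$ throughout. If $\delta_j=0$ at the end, the values read satisfy $\sum_i v_i=cv_0$. Their combined weight with the declaration is then

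$$\Lambda\Bigl(\sum_{i=1}^c v_i^2-cv_0^2\Bigr)=\Lambda\sum_{i=1}^c(v_i-v_0)^2. \tag{5}$$

**Charging a block.** First scan all values of the current block, testing each and paying its internal pairs. Then, for each slow variable, make a parallel choice of a value. Read that value, and scan the current block again, paying its pairs with that value. This has width $O(\Delta)$ and length $O(\Delta^K)$.

**Exchanging a block.** We next replace the current block $\mathbf x$ by an arbitrary block $\mathbf x'$ while paying all $K^2$ pairs between them. For $0\le i\le K$, we define programs $E_i(x'_{i+1},\dots,x'_K)$, whose arguments are fixed when the program is built. The program $E_0$ does nothing. The program $E_i$ is a serial choice, over $x'_i$, of the following series.

1. Execute $E_{i-1}(x'_i,\dots,x'_K)$.
2. Make a parallel choice of $x_i$, with steps 3 and 4 inside each alternative.
3. Scan all tuples $(x'_1,\dots,x'_{i-1})$. Test that the current block begins with $(x'_1,\dots,x'_{i-1},x_i)$, and pay the pairs of $x_i$ with $x'_1,\dots,x'_K$.
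4. Add $(x'_i-x_i)\theta_i$.

By induction, the possible effects of $E_i$ are exactly as follows. It replaces $x_1,\dots,x_i$ by any $x'_1,\dots,x'_i$, leaves the rest of (4) unchanged, and pays every pair $(x_l,x'_j)$ with $l\le i$ and $j\le K$. Indeed, step 3 identifies the values written in step 1 and verifies the chosen $x_i$.

The width is $O(\Delta)$. The length satisfies $\ell_i\le\Delta(\ell_{i-1}+O(\Delta^i))+2$, so $\ell_i=O(\Delta^{i+1})$. The exchange is $E_K$.

**The complete program.** Perform the following steps in series.

1. Scan all blocks $\mathbf a$, testing $y=[\mathbf a]+\zeta\langle\mathbf a\rangle$.
2. Declare each slow variable by a parallel choice.
3. For each pair of slow variables, make a parallel choice of two values, read both, and pay their pair.
4. Charge $\mathbf a$ and exchange it for $\mathbf a'$. Charge $\mathbf a'$ and exchange it for $\mathbf a''$. Charge $\mathbf a''$ and exchange it for a block $\tilde{\mathbf a}$, using the tables between $\mathbf a''$ and $\mathbf a$.
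5. Repeat the scan of step 1.

Each slow variable is read three times in step 4 and $(m-2)K-1$ times in step 3, hence $c$ times in all. By (4), the last scan succeeds exactly when $\tilde{\mathbf a}=\mathbf a$ and all $\delta_j$ vanish.

Every pair of variables is paid exactly once, so the table entries contribute less than $k^2$ in absolute value. By (5), a run with an inconsistent read has weight greater than $k^2$. Each assignment gives a consistent run whose weight is its cost in (3), and every consistent run arises in this way. The value is therefore $f(\omega)$. The width and length bounds follow from those of the components. ∎

**Theorem 4.3 (Unconditional lower bound).** *Let $m\ge3$ and $\varepsilon>0$. For arbitrarily large $n$, there are integer flow data with $n$ periods, at most $m$ threshold values, one threshold per period, and $B_t\le2Q_{\max}$, such that every $(\min,+)$ program for zero holding costs has at least $n^{m+1-\varepsilon}$ operations.*

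*Proof.* Apply Theorem 3.3 to Proposition 4.2, using one bound $W$ for all $\omega$. This gives $n=O(\Delta^{K+10})$ and flow data independent of $\omega$. The prices are admissible and affine in $\omega$, and $\mathrm{OPT}=C_0+f(\omega)$.

Substituting these prices into a $(\min,+)$ program and adding $-C_0$ gives a program for $f$. By Lemma 4.1, it has at least $\Delta^{(m+1)K}/2$ minimum operations. Choose $K$ with $(m+1)K/(K+10)>m+1-\varepsilon$, and let $\Delta$ grow. ∎

With Proposition 2.2, this shows that the optimal $(\min,+)$ exponent for $B_t\le2Q_{\max}$ is exactly $m+1$.

## 5. Exponent $m$ for arbitrary algorithms

### 5.1. From branching programs to zero-length paths

**Lemma 5.1 (Zero-length paths).** *Consider a branching program with $s\ge2$ nodes. Its variables are $v_1,\dots,v_k$ and a possibly empty block $\mathbf z$, all with values in $\{0,\dots,\Delta-1\}$. Put $b=s\Delta$. One can construct in polynomial time a layered multigraph with a source, a sink, and at most $k+s$ layers of at most $2b$ arcs each. Arcs have integer lengths of absolute value at most $b^{k+2}$, and some carry a condition $z_j=a$.*

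*For each $\mathbf z$, the program accepts some $(v,\mathbf z)$ exactly when a source–sink path has length zero and all its conditions hold for $\mathbf z$.*

*Proof.* Let $c_j$ be the number of nodes labelled $v_j$. For $j=1,\dots,k$, layer $j$ consists of $\Delta$ parallel arcs. The arc declaring value $a$ has length $-c_j(ab^{j-1}+a^2b^k)$.

After these layers we are at a copy of the start node. There follows one layer for each labelled node $i$, in topological order. Its arcs join copies of the program's nodes. For each value $a$, join $i$ to each of its successors under $a$, and join every other node to its own copy. If $i$ is labelled $v_j$, these arcs *read* $a$ and have length $ab^{j-1}+a^2b^k$. If it is labelled $z_j$, they have length zero and condition $z_j=a$. At the end, retain only the accepting sink.

A path has length $\sum_j\delta_jb^{j-1}+b^k\Xi$. Here $\delta_j$ is the sum of the values read for $v_j$, minus $c_j$ times its declared value. The number $\Xi$ is the sum, over $j$, of the corresponding differences for squared values.

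Since $|\delta_j|<b$, the length vanishes exactly when all $\delta_j$ and $\Xi$ vanish. By the identity in (5), this means that every read agrees with its declaration. Such paths describe precisely the accepting computations. ∎

### 5.2. The reduction

**Theorem 5.2 (Arbitrary algorithms).** *Fix $m\ge3$ and $\varepsilon>0$. Hypothesis BP fails if some algorithm has exponent $m-\varepsilon$ on instances with at most $m$ threshold values, one threshold per period, no holding costs, and $B_t\le2Q_{\max}$.*

*Proof.* Assume $\varepsilon\le1$, and fix an integer $K\ge20m/\varepsilon$. Take a Boolean branching program with $N$ variables and $s\le2^{N/(mK^2)}$ nodes. Group its variables into $mK$ variables with domain size $\Delta=2^{\lceil N/(mK)\rceil}$. Let $K$ of them form $\mathbf z$, and apply Lemma 5.1 with $k=(m-1)K$. Note that $b\le\Delta^{1+1/K}$.

Put $\beta=b^{K+2}$ and $\zeta=4(k+s)\beta^{m-1}$. Use the generators $1,\beta,\dots,\beta^{m-2}$ and $\alpha_1=R=\zeta\Delta^K$. Each arc length is a sum of $O(\beta)$ equally signed generators. The length of any partial path has absolute value at most $\zeta/4$.

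Begin and end the register program with a scan testing $y=\zeta\langle\mathbf z\rangle$ over all $\mathbf z$, where $\langle\mathbf z\rangle$ is the integer with base-$\Delta$ digits $\mathbf z$. Between these scans, place the multigraph. Replace each unconditioned arc by an addition of its length. Replace each conditioned arc by a scan testing $|y-\zeta\langle\mathbf z\rangle|\le\zeta/4$ over the blocks $\mathbf z$ that satisfy its condition. Pad the replacements within each layer to equal length.

The first scan fixes $\mathbf z$, and every later scan can succeed only with that same block. The last scan requires path length zero. Thus a run exists exactly when the branching program is satisfiable.

The width is $O(b)$, the length is $O(s\beta)$, and $\lambda=1$. Theorem 3.3 gives an instance with $n=O(b^{K+7})=O(\Delta^{K+10})$ and numbers of $O(N)$ bits. Since

$$(K+10)(m-\varepsilon)\le mK-\varepsilon K/2,$$

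constructing and solving it takes $2^{(1-\varepsilon/(2m))N}N^{O(1)}$ time. ∎

## 6. Constant prices and unlimited storage

We now allow only demand to vary over time. Every period offers the same $m$ thresholds at the same prices and has the same holding cost. Storage is unlimited. Call such an instance *stationary*.

Windows are no longer available. We first embed a path problem in a set of integers, and then use the holding cost to confine cheap plans to that set.

### 6.1. Walks on live cells

Let $m\ge3$ and $\beta\ge2$. Take an acyclic multigraph with $\mu\ge1$ arcs and topologically ordered vertices $0,\dots,\nu-1$. Its arc lengths are integers in $[1,\beta^{m-1}]$. We ask whether some path from $0$ to $\nu-1$ has length $T$.

Put $S=8m$ and $G=(\nu+1)S$. A step of *type* $r\in\{0,\dots,m-1\}$ advances $g_r=G+e_r$ cells along the integers and has *charge* $a_r$, where

$$e_0=0,\qquad e_1=1,\qquad e_r=4(r-1)\quad(r\ge2),$$

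$$a_0=0,\qquad a_1=\tfrac G4(1-\beta)+\beta,\qquad a_r=G(\beta^{r-1}-\beta)+4(r-1)\beta\quad(r\ge2).$$

Put $T'=GT+(\nu-1)S\beta$.

**Lemma 6.1 (Live cells).** *One can construct an integer $n=O(\mu m^3\nu^2\beta)$ and a set of live cells in $\{0,\dots,n\}$, containing $0$ and $n$, with the following property. A walk from $0$ to $n$ on live cells has total charge $T'$ for some choice of steps exactly when the multigraph has a path from $0$ to $\nu-1$ of length $T$.*

*Proof.* Residues are taken modulo $G$. The *track* of vertex $v$ consists of the cells with residue $vS$. Type-0 steps follow tracks at no charge.

Call residue $\nu S+2$ *home*. *Loop 1* starts at home and makes four type-1 steps followed by $G/4-1$ type-2 steps. For $r\ge2$, *loop $r$* makes one type-$r$ step followed by $G/4-r+1$ type-2 steps. Each loop returns to home, and substitution shows that loop $r$ has charge $G\beta^{r-1}$.

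For an arc $(u,v)$ of length $l$, write $l-1=\sum_{r=1}^{m-1}k_r\beta^{r-1}$ with $0\le k_r<\beta$. Its *route* starts on track $u$ and makes two type-1 steps. It continues by type-2 steps to home, where it performs $k_r$ copies of each loop $r$. It then makes type-2 steps to residue $vS-2$, and two type-1 steps onto track $v$.

Outside the loops, the route has four type-1 steps and $(G+(v-u)S-4)/4$ type-2 steps. Its total charge is therefore $Gl+(v-u)S\beta$.

Place the routes one after another in order of their tails, leaving between $2G$ and $3G$ cells between them. Let $n$ be the first cell of track $\nu-1$ beyond all routes. The live cells are those on tracks or routes. Each route has $O(m\beta G)$ steps, which gives the bound on $n$.

We claim that every step between live cells follows a track or a route. Note that $e_r<S/2$ and $G\le g_r<2G$.

- A step between two track cells has $e_r\equiv0\pmod S$, so it follows one track.
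- A step between two interior route cells stays in one route. It joins consecutive cells, since two steps advance at least $2G$.
- Consider a step between a track cell and an interior route cell. The latter has residue $2$ modulo $4$, or residue $\nu S+3$, $\nu S+4$ or $\nu S+5$, or is the first or last interior cell. The first case is impossible because $\pm e_r\not\equiv2\pmod4$. In the second, every track residue is at distance at least $S-5>e_r$. The first and last interior cells have residues $uS+1$ and $vS-1$, which permit only the route's own first and last steps.

Hence a walk from $0$ to $n$ determines a path from $0$ to $\nu-1$. Every such path is realized, because the routes are ordered by tails. The charges telescope to $G$ times the path length plus $(\nu-1)S\beta$. ∎

### 6.2. Enforcing a walk by holding costs

**Lemma 6.2 (Stationary pricing).** *From the live cells of Lemma 6.1, one can construct a stationary instance with $n$ periods and $m$ thresholds, and a number $C^*$, such that $\mathrm{OPT}\le C^*$ exactly when a walk from $0$ to $n$ on live cells has charge $T'$.*

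*Proof.* **Construction.** Put

$$\rho=\max\{|T'|,\ n\max_r|a_r|\},\qquad X=1000\rho n,\qquad A=X^2,\qquad\Lambda=X^3.$$

The thresholds are $Q_r=g_rA+a_r\ge2A$, which increase with $r$. Threshold $Q_r$ has unit price

$$p_r=2Q_{m-1}-Q_r-\Lambda a_r/Q_r .$$

These prices are positive and decreasing, because $|\Lambda a_r/Q_r|\le\rho X$ and $Q_{r+1}-Q_r\ge A-2\rho$. The holding cost is $2A$.

Index the periods by $c=0,\dots,n-1$, and let $\tau_c$ be the total demand before period $c$. Put $\tau_0=0$. For $0<c<n$, put $\tau_c=cA-\rho$ if $c$ is live, and $\tau_c=cA+A/2$ otherwise. Total demand is $Y=nA+T'\le2nA$. These cumulative demands are increasing integers.

Consider a plan with only discounted orders. Let its $i$th order have size $x_i$, period $c_i$, applicable threshold $Q_{r_i}$ and starting level $y_i$. Put

$$u_i=y_i-c_iA\ge-\rho,\qquad\delta_i=x_i-Q_{r_i}\ge0.$$

The holding cost is $2A\sum_i x_i(n-c_i)$ minus a constant. Using $\sum_i x_i=Y$ and $\sum_i x_i(2y_i+x_i)=Y^2$, the total cost is

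$$C_1+\sum_i x_i(2u_i+\delta_i)-\Lambda\sum_i x_ia_{r_i}/Q_{r_i}, \tag{6}$$

where $C_1$ is an explicit constant independent of the plan. Put $C^*=C_1+2\rho Y-\Lambda T'$. Set the regular price to $|C^*|+p_0+1$.

**From walks to plans.** Given a walk of charge $T'$, order $Q_r$ in period $c$ for each type-$r$ step leaving cell $c$. Then $u_i$ is a partial sum of charges, so $|u_i|\le\rho$. The plan is feasible, and by (6) it costs at most $C^*$.

**From plans to walks.** Suppose that an integer optimal plan costs at most $C^*$. It has no regular order, so (6) applies. The last sum in (6) has absolute value at most $\rho$. Therefore

$$\sum_i x_i\bigl(2(u_i+\rho)+\delta_i\bigr)\le4\rho Y+2\Lambda\rho .$$

All terms are nonnegative and $x_i\ge A$. It follows that

$$2(u_i+\rho)+\delta_i\le8\rho n+2\rho X\le A/100 .$$

In particular, $|u_i|,\delta_i\le A/100$. Each $c_i$ is live, since otherwise $u_i\ge A/2$.

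Comparing successive levels now gives $c_1=0$ and $c_{i+1}=c_i+g_{r_i}$, with the last step ending at $n$. The orders thus describe a walk on live cells, and

$$\sum_i a_{r_i}+\sum_i\delta_i=T'.$$

Since $|a_r/Q_r|\le1/2$, the last sum in (6) is at most $T'-\frac12\sum_i\delta_i$. The first sum is at least $-2\rho Y$. Comparison with $C^*$ gives

$$\sum_i\delta_i\le8\rho Y/\Lambda\le16\rho n/X<1 .$$

By integrality every $\delta_i$ is zero, so the walk has charge $T'$. ∎

**Theorem 6.3 (Stationary instances).** *Fix $m\ge3$ and $\varepsilon>0$. If an algorithm has exponent $m-1-\varepsilon$ on stationary instances with $m$ thresholds, then Hypothesis BP fails. When $m$ is part of the input, the stationary problem is W[1]-hard with parameter $m$.*

*Proof.* Apply Lemma 5.1 with $\mathbf z$ empty, and add $b^{k+2}+1$ to every arc length. All source–sink paths have equally many arcs, so this gives an exact-length problem with lengths in $[1,2b^{k+2}+1]$. Its graph has $O((k+s)b)$ vertices and arcs. Lemmas 6.1 and 6.2 apply whenever $\beta^{m-1}\ge2b^{k+2}+1$.

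For the first statement, assume $\varepsilon\le1$ and fix $K\ge20m/\varepsilon$. Take a Boolean program with $N$ variables and $s\le2^{N/((m-1)K^2)}$ nodes. Group its variables into $k=(m-1)K$ variables with domain size $\Delta=2^{\lceil N/k\rceil}$, and take $\beta=b^{K+2}$. Then $n=O(b^{K+8})=O(\Delta^{K+10})$, and all numbers have $O(N)$ bits. Since $(K+10)(m-1-\varepsilon)\le k-\varepsilon K/2$, satisfiability is decided in $2^{(1-\varepsilon/(2m))N}N^{O(1)}$ time.

For the second statement, reduce from $k$-Clique, which is W[1]-complete (Downey and Fellows, 1995). For a graph with $\Delta$ vertices, a branching program with $O(k^2\Delta)$ nodes reads each pair of the $k$ variables and checks adjacency. Take $m=k+4$ and $\beta=b$. The resulting instance has size polynomial in $k$ and $\Delta$. ∎

## 7. Discussion and conclusions

For $m\ge3$, the exponent $m+2$ can be lowered by at most one within $(\min,+)$ dynamic programming. Under Hypothesis BP, no algorithm can lower it by more than two. Both conclusions hold with small storage, no holding costs and one threshold per period. They also hold with free terminal inventory, because the instances of Theorem 3.3 have $B_n=0$.

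Most of the difficulty survives when only demand varies. Under Hypothesis BP, the exponent for stationary instances still grows by one with each additional threshold. Unless FPT equals W[1], they admit no algorithm with running time a function of $m$ times a fixed polynomial in the input size.

Two gaps remain. First, for arbitrary algorithms and $B_t\le2Q_{\max}$, our bounds leave the exponent between $m$ and $m+1$. Theorem 4.3 does not apply to algorithms that branch on prices or subtract computed values. Second, the switches of Section 3 and the routes of Section 6 each need three thresholds. We therefore obtain no lower bound for one or two thresholds.
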